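# Circularity Coefficients Under Exponential Tilting: Normality and Separation of Complex Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exponential tilting does not change the circularity coefficient of a complex normal random variable. This paper asks whether any other variable, not confined to a line, has this property. The answer is no if the variable is symmetric or second-order circular, or if its cumulant generating function is steep. In general the answer is yes: an explicit compound Poisson exception is constructed for every coefficient strictly between zero and one. The main tool is a rigidity theorem, by which a smooth convex function on the plane whose Hessian eigenvalues have a constant positive ratio is quadratic. The results are applied to independent component analysis (ICA). For sources of the three kinds above, at most one of them confined to a line, the strong-uncorrelating transform at a single generic tilt solves every separable complex ICA model.

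## I. Introduction

In complex-valued independent component analysis (ICA) one observes

$$\vec x=\mathbf A\vec s, \tag{1}$$

where the matrix $\mathbf A$ is unknown and the sources $s_1,\dots,s_m$ are independent. Eriksson and Koivunen [1] proved that this model is separable exactly when $\mathbf A$ has full column rank and no two normal sources share a circularity coefficient. If the coefficients of *all* sources are distinct, one covariance and one pseudo-covariance matrix already determine the solution, through the strong-uncorrelating transform (SUT) [1], [2].

Many separable models, including all those with identically distributed sources, fail this second condition. Generalized uncorrelating transforms [3] still require sources that differ in a suitable coefficient.

Weighting the observations by $\exp(\operatorname{Re}\{\mathbf z^H\vec x\})$, or *tilting* them, preserves both the mixing matrix and the independence of the sources. It leaves the circularity coefficient of a normal source fixed, but may move the others. This suggests a question. *Does tilting always move the circularity coefficient of a non-normal source?* If so, the only ties that survive a generic tilt are those that obstruct separability itself.

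Tilted covariance matrices were used in real-valued ICA by Yeredor [4] and by Todros and Hero [5]. These methods jointly diagonalize at least two matrices. They rely on the fact that a real variable whose variance is the same under all tilts is normal [5, Theorem 1]. For vectors, conditions on the determinant of the tilted covariance were studied by Kokonendji and Masmoudi [6], using the rigidity theorem for the Monge–Ampère equation that originates with Jörgens [7].

At a single tilt, however, the unknown mixing absorbs the size and orientation of each source's covariance ellipse. Only its shape, which is the circularity coefficient, remains visible. Constant shape is a *hyperbolic* differential equation with many local solutions, and the results above do not apply to it.

The same equation describes surfaces with a constant ratio of principal curvatures in isotropic geometry. Yorov, Skopenkov and Pottmann [8] classified several special families of these, including the rotational, helical and translational ones. Here a global rigidity theorem is proved with no symmetry assumption. The proof uses blow-up along characteristics, a method due to Lax [9], which Gevirtz [10] applied to maps with constant principal strains. For those maps the characteristics are orthogonal and blow-up occurs within a finite Euclidean length. In the present problem it occurs within a finite length in the Hessian metric, which is not known in advance to be complete. The main new step is a lower bound on that length. The rigidity theorem, the characterization of normality and the exceptional distributions all appear to be new.

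Section II answers the question for one random variable, and Section III draws the consequences for ICA. The longer proofs are collected in three appendices.

## II. Tilted Complex Random Variables

### A. Notation

A complex number $z=z_R+jz_I$ is identified with the point $(z_R,z_I)$. Its conjugate is $z^*$, and $z\cdot w=\operatorname{Re}\{z^*w\}$ is the Euclidean inner product. The gradient $\nabla u$, Hessian $\nabla^2u$, Laplacian $\Delta u$ and derivative tensors $D^ku$ refer to real coordinates. Superscripts $T$ and $H$ denote the transpose and the conjugate transpose.

All random variables (r.v.s) are assumed nonconstant. For a complex r.v. $x$ with finite variance, put

$$\operatorname{cov}[x]=\mathrm E|x-\mathrm Ex|^2,\qquad \operatorname{pcov}[x]=\mathrm E(x-\mathrm Ex)^2 .$$

The *circularity coefficient* is $\lambda[x]=|\operatorname{pcov}[x]|/\operatorname{cov}[x]$. The r.v. $x$ is called

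- *normal* if $(x_R,x_I)$ is bivariate normal;
- *second-order circular* if $\lambda[x]=0$;
- *rectilinear* if it lies almost surely on a straight line;
- *symmetric* if $x-c$ and $c-x$ have the same distribution for some constant $c$.

### B. Second-order statistics under tilting

Let $K(z)=\log\mathrm E\,e^{z\cdot x}$, and let $\Theta$ be the interior of the convex set where $K$ is finite. The r.v. is *light-tailed* if $0\in\Theta$. For $z\in\Theta$, the tilted r.v. $x^{(z)}$ is obtained by weighting the distribution of $x$ by $e^{z\cdot x-K(z)}$. Write $\lambda(z)=\lambda[x^{(z)}]$.

It is standard [11] that $K$ is real analytic on $\Theta$, that $\nabla K(z)$ is the mean of $x^{(z)}$, and that $\nabla^2K(z)$ is its real $2\times2$ covariance matrix.

**Lemma 1.** *If $k_1\ge k_2$ are the eigenvalues of $\nabla^2K(z)$, then $\lambda(z)=(k_1-k_2)/(k_1+k_2)$. The function $\lambda(z)^2$ is real analytic on $\Theta$. It is identically one if $x$ is rectilinear, and everywhere less than one otherwise.*

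*Proof:* Rotating $x^{(z)}$ to its principal axes gives variance $k_1+k_2>0$ and pseudo-variance $k_1-k_2$. Hence $\lambda^2=1-4\det\nabla^2K/(\Delta K)^2$. Finally, $k_2=0$ exactly when $x^{(z)}$ is rectilinear, and tilting preserves null sets. ∎

**Definition 1.** A light-tailed r.v. has *invariant circularity* if $\lambda(z)$ is constant on $\Theta$.

By analyticity, constancy near the origin is enough. The condition says that $u=K$ solves

$$4\det\nabla^2u=(1-\lambda^2)(\Delta u)^2 \tag{2}$$

for a constant $\lambda$. Normal r.v.s have invariant circularity because $K$ is quadratic, and rectilinear r.v.s have it by Lemma 1.

**Example 1.** Let $x$ be uniform on the four points $\pm1\pm j$. Then $K(z)=\log\cosh z_R+\log\cosh z_I$, and

$$\lambda(z)=\frac{|\cosh^2z_R-\cosh^2z_I|}{\cosh^2z_R+\cosh^2z_I}.$$

Although $x$ is second-order circular, its tilts have every coefficient in $[0,1)$.

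### C. Convex functions with a constant ratio of Hessian eigenvalues

Let $u$ have a positive definite Hessian on an open convex set $\Omega\subset\mathbb C$. It is called *steep* if $|\nabla u(z)|\to\infty$ as $z$ approaches any finite boundary point. This is vacuous when $\Omega=\mathbb C$. It also holds when $u\to\infty$ at the boundary, since $u(z)\le u(z_0)+|\nabla u(z)||z-z_0|$.

Define

$$J(z,z_0)=(z-z_0)\cdot\bigl(\nabla u(z)-\nabla u(z_0)\bigr),\qquad d(z_0)=\sup_F\ \inf_{z\in\Omega\setminus F}J(z,z_0),$$

where $F$ ranges over the compact subsets of $\Omega$. Define also

$$\gamma(z_0)=\max\bigl\{|D^3u(z_0)(v,v,v)|:\ D^2u(z_0)(v,v)=1\bigr\}.$$

For $u=K$, the quantity $J$ is the symmetrized Kullback–Leibler divergence between two tilts. Then $d$ is the divergence to the edge of the exponential family, and $\gamma$ is the largest skewness of a real projection of the tilted r.v.

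**Theorem 1 (Rigidity).** *Let $u\in C^4(\Omega)$ have a positive definite Hessian and satisfy (2) with $0\le\lambda<1$. Then, for every $z_0\in\Omega$,*

$$\gamma(z_0)^2\le\frac{C_\lambda}{d(z_0)},\qquad C_\lambda=\frac{16\lambda^2}{\sqrt{1-\lambda^2}}\exp\Bigl(\frac{8\pi\lambda}{\sqrt{1-\lambda^2}}\Bigr). \tag{3}$$

*If $u$ is steep, or if $\lambda=0$, then $u$ is a quadratic polynomial.*

*Sketch of the proof:* The Hessian has an orthonormal frame whose two vectors meet at the fixed Euclidean angle $\arccos\lambda$. The third derivative in one frame direction obeys a Riccati equation along the other. If it is nonzero, the integral curve must leave every compact set in finite time. A topological argument shows that the curve needs a time of order at least $\sqrt J$ to reach divergence $J$, however much it spirals. Appendix I contains the full proof. ∎

The boundary condition matters: $|z|^{2/(1-\lambda)}$ solves (2) on any half-plane that omits the origin. For analytic functions, such powers are the only way in which the Hessian can vanish. The following lemma is proved in Appendix II.

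**Lemma 2.** *Let $u$ be a real analytic solution of (2), with $0<\lambda<1$, on a connected open set. If $\nabla^2u(z_0)=0$, then $u$ is the sum of an affine function and $c|z-z_0|^{2k}$, for some real $c$ and integer $k\ge2$. If $c\ne0$, then $\lambda=1-1/k$.*

By (2), a Hessian that is not zero is definite. Theorem 1, applied to $\pm u$, and Lemma 2 therefore give all analytic solutions on the whole plane.

**Corollary 1.** *For $0<\lambda<1$, a real analytic solution of (2) on $\mathbb C$ is either a quadratic polynomial or of the form in Lemma 2.*

### D. A characterization of complex normal random variables

**Definition 2.** A light-tailed r.v. is *admissible* if at least one of the following holds:

1. $K$ is steep;
2. the r.v. is second-order circular;
3. the r.v. is symmetric.

The first condition covers every r.v. whose exponential moments are all finite. By Fatou's lemma, it also holds whenever the set $\{K<\infty\}$ is open. The other two conditions require only some exponential moment.

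**Theorem 2 (Normality).** *An admissible r.v. has invariant circularity if and only if it is normal or rectilinear.*

*Proof:* Sufficiency was noted above. Suppose that $x$ is not rectilinear and has invariant circularity. Then $\nabla^2K$ is positive definite and (2) holds with $\lambda<1$. In cases 1 and 2, Theorem 1 shows that $K$ is quadratic, so $x$ is normal.

In case 3, assume that $0<\lambda<1$ and that $x$ is symmetric about zero. The moment generating function extends holomorphically to the points $(z_R,z_I)\in\mathbb C^2$ whose real part lies in $\Theta$. Hence the characteristic function $\varphi(\zeta)=\mathrm E\,e^{j(\zeta\cdot x)}$ is real analytic on the whole plane. By symmetry it is real and even.

Let $\Omega$ be the connected component of $\{\varphi>0\}$ containing zero, and put $u=-\log\varphi$ there. Near zero, $u$ is obtained by substituting $(j\zeta_R,j\zeta_I)$ into the power series of $-K$. This substitution preserves (2), so (2) holds throughout $\Omega$ by analyticity. Moreover $\nabla^2u(0)=\nabla^2K(0)$ is positive definite, and $u\to\infty$ at the boundary of $\Omega$.

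Suppose $\nabla^2u(\zeta_0)=0$. Lemma 2 gives $\Delta u=c'|\zeta-\zeta_0|^{2k-2}$ with $k\ge2$. Since $\Delta u(0)>0$, both $c'$ and $\zeta_0$ are nonzero. But then $\Delta u$ is not even, a contradiction. Thus the Hessian never vanishes, and by (2) and connectedness it is positive definite on $\Omega$.

It remains to see that $\Omega$ is convex. The Tietze–Nakajima theorem [12] states that a closed, connected, locally convex subset of Euclidean space is convex. Each set $\{\zeta\in\Omega:u(\zeta)\le c\}$ is closed in the plane and locally convex, so its components are convex. Any two points of $\Omega$ are joined by a path on which $u$ is bounded, and hence lie in one such component.

Theorem 1 now applies to the steep function $u$. Therefore $u$ is quadratic, so is $K$, and $x$ is normal. ∎

### E. Non-normal variables with invariant circularity

Admissibility cannot be removed from Theorem 2. Fix $0<\lambda<1$ and put $\tau=\lambda/(1-\lambda^2)$. Define a function $g(y)$ near $y=0$ parametrically by

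$$y=\tau(\lambda\xi+\sin\xi),\qquad g=(1+\lambda\cos\xi)\,e^{-\tau\cos\xi}. \tag{4}$$

Using $dy/d\xi=\tau(\lambda+\cos\xi)$ and $\tau-\lambda=\tau\lambda^2$, one finds

$$g'(y)=\lambda\sin\xi\;e^{-\tau\cos\xi},\qquad g''(y)=(1-\lambda\cos\xi)\,e^{-\tau\cos\xi}. \tag{5}$$

The essential fact, proved in Appendix III, is that $g$ is the Laplace transform of a positive function.

**Lemma 3.** *There is an even function $\mu$ with $0<\mu(t)\le Ce^{-\tau|t|}$ such that $g(y)=\int_{\mathbb R}e^{yt}\mu(t)\,dt$ near $y=0$.*

**Theorem 3 (Exceptions).** *For every $0<\lambda<1$ there is a light-tailed, infinitely divisible, non-normal complex r.v. all of whose tilts have circularity coefficient $\lambda$.*

*Proof:* Fix $c>0$. Let $t_1,t_2,\dots$ have density $\mu/g(0)$ and let $N$ be Poisson with mean $cg(0)$, all independent. Put

$$x=\sum_{i=1}^N(1+jt_i). \tag{6}$$

The real part of $x$ is Poisson, so $x$ is not normal. Near the origin, $K(z)=c\bigl(e^{z_R}g(z_I)-g(0)\bigr)$. By (4) and (5), with $y=z_I$,

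$$\nabla^2K(z)=c\,e^{z_R-\tau\cos\xi}\begin{pmatrix}1+\lambda\cos\xi&\lambda\sin\xi\\ \lambda\sin\xi&1-\lambda\cos\xi\end{pmatrix}.$$

The last matrix has eigenvalues $1\pm\lambda$. By Lemma 1, $\lambda(z)=\lambda$ near the origin, and hence on all of $\Theta$. ∎

**Remark 1.** Tilting rotates and rescales the covariance ellipse of (6) without changing its shape. Since $x$ and $x^*$ have the same distribution, symmetry about a line cannot replace symmetry about a point in Theorem 2.

**Remark 2.** For (6), both $\gamma(0)$ and $d(0)$ are positive, and $d(0)$ is finite by (3). They are proportional to $c^{-1/2}$ and $c$, respectively. The power of $d$ in (3) is therefore optimal for every $0<\lambda<1$.

## III. Complex ICA Models

### A. Definitions and problem statement

Consider (1) with a nonsingular $m\times m$ matrix $\mathbf A$, where $m\ge2$. A model of full column rank reduces to this one by retaining $m$ linearly independent mixtures.

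A matrix $\mathbf W$ is *separating* if $\mathbf{WA}$ has exactly one nonzero entry in each row and each column. The model is *separable* if every matrix that produces $m$ independent nonconstant outputs is separating. By [1, Theorem 6], this holds if and only if no two sources are normal with the same circularity coefficient.

An SUT of $\vec x$ is a matrix $\mathbf C$ such that

$$\mathbf C\operatorname{cov}[\vec x]\,\mathbf C^H=\mathbf I,\qquad \mathbf C\operatorname{pcov}[\vec x]\,\mathbf C^T=\boldsymbol\Lambda ,$$

where $\boldsymbol\Lambda$ is diagonal with nonnegative, nonincreasing entries. An SUT exists, and $\boldsymbol\Lambda$, whose diagonal is the circularity spectrum, is unique [1, Theorems 1 and 2].

Let the sources be light-tailed, with domains $\Theta_k$ and tilted coefficients $\lambda_k(\cdot)$. Write $\boldsymbol\zeta=\mathbf A^H\mathbf z$. The set

$$\mathcal T=\{\mathbf z\in\mathbb C^m:\ \zeta_k\in\Theta_k\text{ for all }k\}$$

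is an open convex neighborhood of zero. For $\mathbf z\in\mathcal T$, let $\vec x^{(\mathbf z)}$ have the distribution of $\vec x$ weighted by $\exp(\operatorname{Re}\{\mathbf z^H\vec x\})$ and normalized. Its second-order statistics are weighted averages over the observations.

**Definition 3.** A tilt $\mathbf z\in\mathcal T$ is *separating* if every SUT of $\vec x^{(\mathbf z)}$ is a separating matrix.

The next lemma is the argument of [1, Corollary 1 and Example 1], applied after tilting.

**Lemma 4.** *A tilt is separating if and only if the numbers $\lambda_k(\zeta_k)$, $k=1,\dots,m$, are distinct.*

*Proof:* The weight equals $\prod_ke^{\zeta_k\cdot s_k}$. Thus $\vec x^{(\mathbf z)}$ is the mixture, by $\mathbf A$, of the independent r.v.s $s_k^{(\zeta_k)}$. Scaling and reordering the rows of $\mathbf A^{-1}$ gives a separating SUT $\mathbf C_0$, and the diagonal of $\boldsymbol\Lambda$ lists the numbers $\lambda_k(\zeta_k)$.

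The SUTs are exactly the matrices $\mathbf U\mathbf C_0$ with $\mathbf U$ unitary and $\mathbf U\boldsymbol\Lambda\mathbf U^T=\boldsymbol\Lambda$. Such a $\mathbf U$ commutes with $\boldsymbol\Lambda^2$, so it is diagonal when the numbers are distinct. If two of them agree, a real rotation by $\pi/4$ in those coordinates gives an SUT that is not separating. ∎

### B. Separation by a single tilt

**Theorem 4 (Separation).** *For admissible sources, the following are equivalent:*

1. *some tilt is separating;*
2. *every tilt outside a relatively closed subset of $\mathcal T$ of Lebesgue measure zero is separating;*
3. *the model is separable and at most one source is rectilinear.*

*Proof:* By Lemmas 1 and 4, the nonseparating tilts are the zeros of the real analytic function

$$\prod_{k<l}\bigl(\lambda_k(\zeta_k)^2-\lambda_l(\zeta_l)^2\bigr)$$

on the connected set $\mathcal T$. Either its zero set has measure zero, or one factor vanishes identically. This proves that conditions 1 and 2 are equivalent.

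The variables $\zeta_k$ and $\zeta_l$ range independently over $\Theta_k$ and $\Theta_l$. A factor therefore vanishes identically exactly when $s_k$ and $s_l$ both have invariant circularity with the same coefficient. If that coefficient is one, this means that both are rectilinear. If it is less than one, it means by Theorem 2 that both are normal with that coefficient. Condition 3 excludes exactly these two cases. ∎

**Example 2.** Let all sources have the distribution of Example 1. The circularity spectrum is zero, so every whitening matrix is an SUT of $\vec x$. Nevertheless almost every tilt is separating, including arbitrarily small ones.

**Example 3.** Let $s_1$ be the r.v. (6), and let $s_2$ be normal with the same circularity coefficient. The model is separable and neither source is rectilinear. By Lemma 4, no tilt is separating. Thus admissibility cannot be dropped in Theorem 4, even for one source.

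### C. Sources without exponential moments

Suppose now that the sources are only known to have finite variances. For $\mathbf c\in\mathbb C^m$, replace the exponential weight by the window

$$\exp\bigl(-(\vec x-\mathbf c)^H\operatorname{cov}[\vec x]^{-1}(\vec x-\mathbf c)\bigr). \tag{7}$$

Gaussian weights were used for real-valued ICA in [5]. Here the ordinary covariance serves only to shape the window.

**Corollary 2.** *If the model is separable and at most one source is rectilinear, then for almost every $\mathbf c$ every SUT of the distribution weighted by (7) is separating. Otherwise this holds for no $\mathbf c$.*

*Proof:* Scale the sources to unit variance, so that $\operatorname{cov}[\vec x]=\mathbf A\mathbf A^H$. With $\mathbf b=\mathbf A^{-1}\mathbf c$, the window is proportional to $\prod_ke^{-|s_k|^2}e^{2b_k\cdot s_k}$. It therefore produces the tilts of a model whose sources $\tilde s_k$ are the $s_k$ weighted by $e^{-|s_k|^2}$. All exponential moments of $\tilde s_k$ are finite, so it is admissible.

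Clearly $\tilde s_k$ is rectilinear if and only if $s_k$ is. A nonrectilinear r.v. is normal exactly when it has a density on the plane whose logarithm is quadratic. Hence such an $s_k$ is normal if and only if $\tilde s_k$ is.

For a normal source, the weight changes the principal variances from $(1\pm\lambda)/2$ to $(1\pm\lambda)/(4\pm2\lambda)$. The coefficient becomes $\lambda/(2-\lambda^2)$, which is strictly increasing in $\lambda$. Condition 3 of Theorem 4 is thus the same for the two models, and that theorem gives the claim. ∎

## IV. Conclusion

Among admissible complex r.v.s not confined to a line, the normal ones are characterized by the invariance of the circularity coefficient under tilting. Without admissibility the characterization fails for every coefficient in $(0,1)$, although the skewness of each exception obeys the bound (3). For admissible sources of which at most one is rectilinear, one tilted SUT solves every separable model.

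All statements here concern exact distributions, and the choice of a tilt from a finite sample is not addressed. Two further problems remain open: to list all exceptions to Theorem 2, and to characterize the random vectors with dependent components whose circularity spectrum is invariant.

## Appendix I: Proof of the Rigidity Theorem

If $\lambda=0$, then $u_{11}=u_{22}$ and $u_{12}=0$. Hence $u_{112}=u_{122}=0$, and also $u_{111}=u_{221}=0$ and $u_{222}=u_{112}=0$. This proves the theorem in that case.

From now on $\lambda=\cos\omega$ with $0<\omega<\pi/2$. Write $S=D^2u$, $T=D^3u$ and $Q=D^4u$. Vector fields are regarded as complex-valued functions, and $D_v$ is the ordinary derivative in the direction $v$.

The eigenvalues of $S$ are $\rho(1\pm\lambda)$ for a positive function $\rho$. They are distinct and $\Omega$ is simply connected, so the smaller one has a $C^2$ unit eigenvector field $v_0$. The vectors $v_\pm=e^{\pm j\omega/2}v_0$ satisfy

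$$S(v_+,v_-)=\rho(\cos\omega-\lambda)=0,\qquad S(v_\pm,v_\pm)=\rho(1-\lambda^2).$$

Dividing both by $\sqrt{\rho(1-\lambda^2)}$ gives nonvanishing $C^2$ fields $X$ and $Y$ with

$$X=e^{j\omega}Y,\qquad S(X,X)=S(Y,Y)=1,\qquad S(X,Y)=0. \tag{8}$$

Put $a=T(X,X,X)$ and $b=T(Y,Y,Y)$.

**Lemma 5.** *The form $T(X,Y,\cdot)$ vanishes, and*

$$D_XY=-\frac a{4\lambda}X,\qquad D_YX=-\frac b{4\lambda}Y,\qquad D_Xb=\frac{b^2}{4\lambda}. \tag{9}$$

*Proof:* Write $D_vY=p(v)Y+q(v)X$ with real linear forms $p$ and $q$. Multiplying by $e^{j\omega}$ and using $e^{j\omega}X=2\lambda X-Y$ gives

$$D_vX=\bigl(p(v)+2\lambda q(v)\bigr)X-q(v)Y .$$

Differentiating the three inner products in (8) now yields

$$T(X,Y,v)=0,\qquad T(Y,Y,v)=-2p(v),\qquad T(X,X,v)=-2p(v)-4\lambda q(v).$$

The first identity implies $T(X,X,Y)=T(X,Y,Y)=0$. Substituting $v=X$ and $v=Y$ in the other two gives

$$p(X)=0,\qquad q(X)=-\frac a{4\lambda},\qquad p(Y)=-\frac b2,\qquad q(Y)=\frac b{4\lambda}.$$

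The first two formulas in (9) follow.

Since $D_XY$ is a multiple of $X$,

$$D_Xb=Q(X,Y,Y,Y)+3T(D_XY,Y,Y)=Q(X,Y,Y,Y).$$

On the other hand, differentiating $T(X,Y,Y)=0$ along $Y$ gives

$$0=Q(X,Y,Y,Y)+T(D_YX,Y,Y)+2T(X,Y,D_YY)=Q(X,Y,Y,Y)-\frac{b^2}{4\lambda}.$$

This proves the last formula. ∎

The next lemma uses Hopf's device of following the direction of a chord [13]. Let $z:[0,L]\to\mathbb C$ be a curve and $v$ a unit vector. A time $t$ is *exposed* in the direction $v$ if the ray $\{z(t)+rv:r>0\}$ misses the curve.

**Lemma 6.** *Let $z$ be an injective $C^1$ curve with $z'\ne0$, and let $\vartheta$ be a continuous argument of $z'$. If $t_1$ and $t_2$ are exposed in the direction $v$, then $|\vartheta(t_1)-\vartheta(t_2)|\le4\pi$.*

*Proof:* On the triangle $0\le s\le t\le L$, define $G(s,t)=(z(t)-z(s))/(t-s)$, with $G(t,t)=z'(t)$. This function is continuous and never zero. It therefore has a continuous argument that equals $\vartheta$ on the diagonal.

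Let $t_1<t_2$. For $t_1<t\le t_2$, the vector $G(t_1,t)$ never points in the direction $v$. Its argument thus changes by at most $2\pi$ from $(t_1,t_1)$ to $(t_1,t_2)$. For $t_1\le s<t_2$, the vector $G(s,t_2)$ never points in the direction $-v$. The argument changes by at most another $2\pi$ from $(t_1,t_2)$ to $(t_2,t_2)$. ∎

**Lemma 7.** *Every integral curve $z:[0,L]\to\Omega$ of $X$ or $-X$ satisfies*

$$J\bigl(z(L),z(0)\bigr)\le\frac{e^{8\pi\cot\omega}}{\sin\omega}\,L^2 .$$

*Proof:* Since $J$ is symmetric, it suffices to treat $X$. A closed orbit of a planar $C^1$ field encloses a zero of the field. As $\Omega$ is convex and $X\ne0$, the curve $z$ is injective. So is the curve $f(t)=\nabla u(z(t))$, because $u$ is strictly convex.

By (8) and (9),

$$z''=D_XX=e^{j\omega}D_XY=-\frac a{4\lambda}e^{j\omega}z'.$$

Thus $(\log z')'$ is a real multiple of $e^{j\omega}$. If $\vartheta$ is a continuous argument of $z'$, it follows that

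$$|z'(t)|=c_0\,e^{\vartheta(t)\cot\omega} \tag{10}$$

for a constant $c_0>0$. Also, (8) gives $f'\cdot X=1$ and $f'\cdot Y=0$, so $f'=jY/(|Y|^2\sin\omega)$. Hence

$$|f'|=\frac1{|z'|\sin\omega},\qquad \arg f'=\vartheta+\frac\pi2-\omega. \tag{11}$$

Let $n$ be the unit vector along $z(L)-z(0)$, and put $v=jn$. Choose $t_*$ to maximize $v\cdot f(t)$. This time is exposed for $f$ in the direction $v$. It is also exposed for $z$. Indeed, if $z(t)=z(t_*)+rv$ with $r>0$, strict convexity would give $v\cdot(f(t)-f(t_*))>0$.

By Lemma 6 and (11), every time that is exposed for either curve lies in the closed set

$$W=\{t\in[0,L]:\ |\vartheta(t)-\vartheta(t_*)|\le4\pi\}.$$

A line parallel to $v$ that meets a curve contains an exposed point of it, namely the intersection farthest in the direction $v$. Therefore each of the functions $n\cdot z$ and $n\cdot f$ takes all of its values already on $W$. Using (10) and (11),

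$$|z(L)-z(0)|\le\int_W|z'|\,dt\le L\,|z'(t_*)|\,e^{4\pi\cot\omega},$$

$$|n\cdot(f(L)-f(0))|\le\int_W|f'|\,dt\le\frac{L\,e^{4\pi\cot\omega}}{|z'(t_*)|\sin\omega}.$$

The product of the left-hand sides is $J(z(L),z(0))$. ∎

*Proof of Theorem 1:* Suppose $b(z_0)\ne0$. Starting at $z_0$, follow $X$ if $b(z_0)>0$ and $-X$ otherwise. By (9), the quantity $1/|b|$ decreases at the constant rate $1/(4\lambda)$. The maximal integral curve therefore exists for a time at most $4\lambda/|b(z_0)|$, and in that time it leaves every compact subset of $\Omega$. Lemma 7 gives

$$d(z_0)\le\frac{e^{8\pi\cot\omega}}{\sin\omega}\cdot\frac{16\lambda^2}{b(z_0)^2}=\frac{C_\lambda}{b(z_0)^2}.$$

Reflecting the plane exchanges the roles of $X$ and $Y$, so the same bound holds for $a$.

Every $v$ with $S(v,v)=1$ has the form $\alpha X+\beta Y$ with $\alpha^2+\beta^2=1$. By Lemma 5,

$$|T(v,v,v)|=|\alpha^3a+\beta^3b|\le\max(|a|,|b|).$$

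This proves (3).

It remains to show that $d(z_0)=\infty$ when $u$ is steep. Subtract an affine function so that $u(z_0)=0$ and $\nabla u(z_0)=0$. Then $u\ge0$, and $u(z)\to\infty$ as $|z|\to\infty$ in $\Omega$, by strict convexity.

Let $M$ be the maximum of $u$ on a closed disc in $\Omega$ with center $z_0$ and radius $r>0$. For $\zeta$ in this disc, convexity gives $M\ge u(z)+\nabla u(z)\cdot(\zeta-z)$. Maximizing over $\zeta$ yields

$$J(z,z_0)\ge u(z)+r|\nabla u(z)|-M .$$

For steep $u$, the right-hand side tends to infinity as $z$ leaves the compact subsets of $\Omega$. Hence $d(z_0)=\infty$ for every $z_0$, and $T=0$ by (3). ∎

## Appendix II: Proof of Lemma 2

Take $z_0=0$, subtract the affine part of $u$, and assume that the remainder is not zero. Expand it as a power series in $z$ and $w=z^*$, treated as independent variables. Equation (2) becomes

$$u_{zz}u_{ww}=\lambda^2u_{zw}^2. \tag{12}$$

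The lowest nonzero homogeneous term $P$ has degree at least three and also satisfies (12). On $w=z^*$ one has $|P_{zz}|=|P_{ww}|=\lambda|P_{zw}|$, so $P_{zw}$ is not the zero polynomial.

*The polynomial $P_{zw}$ has no factor $\ell=z-\alpha w$ with $\alpha\ne0$.* Suppose it has. By (12), $\ell$ divides $P_{zz}$ or $P_{ww}$. The two cases are symmetric, so assume the first.

Euler's identity shows that $\ell$ divides $P_z$. Its multiplicity $r$ in $P_z$ is at least two, since both derivatives of $P_z$ vanish on $\ell=0$. Then $\ell$ has multiplicity exactly $r-1$ in both $P_{zz}$ and $P_{zw}$. By (12), it has multiplicity $r-1\ge1$ in $P_{ww}$ as well.

Euler's identity now shows that $P_w$ and $P$ also vanish on $\ell=0$. Thus $P=\ell^iP_1$, where $i\ge2$ and $\ell$ does not divide $P_1$. Consequently

$$P_{zz}P_{ww}-\lambda^2P_{zw}^2\equiv(1-\lambda^2)\,\alpha^2i^2(i-1)^2\,\ell^{2i-4}P_1^2\pmod{\ell^{2i-3}},$$

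which contradicts (12).

*The polynomial $P$ is a multiple of $(zw)^k$.* By the preceding step, the homogeneous polynomial $P_{zw}$ is a monomial. It is real on $w=z^*$, so it is a multiple of $(zw)^{k-1}$ for some $k\ge2$. Hence

$$P=c(zw)^k+\beta z^{2k}+\beta^*w^{2k}$$

with $c$ real and nonzero. By (12), $P_{zz}$ divides a monomial, which forces $\beta=0$. Substitution in (12) then gives $\lambda=(k-1)/k$.

*There are no higher terms.* Otherwise let $R$, of degree $N>2k$, be the next nonzero homogeneous term of $u$. The terms of degree $2k+N-4$ in (12) give

$$P_{zz}R_{ww}+P_{ww}R_{zz}-2\lambda^2P_{zw}R_{zw}=0 .$$

The operator on the left sends a monomial $z^pw^q$ with $p+q=N$ to

$$\frac{c(k-1)}2\Bigl[(2k-1)(p-q)^2+N(N-2k)\Bigr]z^{p+k-2}w^{q+k-2}.$$

The bracket is positive, and distinct monomials are sent to multiples of distinct monomials. Therefore $R=0$, a contradiction.

Thus $u=P$ near zero, and by analyticity on the whole connected domain. ∎

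## Appendix III: Proof of Lemma 3

Put $\xi=j\sigma$ and $y=j\eta$ in (4), with $\sigma$ real. The map $\sigma\mapsto\eta=\tau(\lambda\sigma+\sinh\sigma)$ is a diffeomorphism of the real line. Define

$$F(\eta)=(1+\lambda\cosh\sigma)\,e^{-\tau\cosh\sigma},\qquad h(\eta)=e^{-\tau\cosh\sigma}.$$

Both functions are even, bounded and integrable. The computation leading to (5) gives

$$F-F''=2h. \tag{13}$$

The main step is to show that the inverse Fourier transform of $h$,

$$n(t)=\frac\tau{2\pi}\int_{\mathbb R}\exp\bigl(-\tau\cosh\sigma-j\tau t\sinh\sigma-j\tau\lambda t\sigma\bigr)(\lambda+\cosh\sigma)\,d\sigma,$$

is positive. Fix $t$ and put

$$\beta=\arctan t,\qquad R=\tau\sqrt{1+t^2},\qquad \nu=\tau\lambda t=\lambda R\sin\beta .$$

Then $\tau\cosh\sigma+j\tau t\sinh\sigma=R\cosh(\sigma+j\beta)$. Substitute $v=\sigma+j\beta$ and move the contour back to the real axis. This is permitted because $\operatorname{Re}\cosh v\ge\cos\beta\cosh(\operatorname{Re}v)$ between the two lines. The result is

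$$n(t)=\frac{\tau e^{-\nu\beta}}{2\pi}\int_{\mathbb R}e^{-R\cosh v-j\nu v}\bigl(\lambda+\cos\beta\cosh v-j\sin\beta\sinh v\bigr)\,dv .$$

For $r>0$, let

$$k(r)=\frac12\int_{\mathbb R}e^{-r\cosh v-j\nu v}\,dv .$$

This is the modified Bessel function of the second kind of order $j\nu$, and it is real. Inserting a factor $\cosh v$ in the integrand gives $-k'(r)$. Inserting $\sinh v$ gives $-j\nu k(r)/r$, by integration by parts. Therefore

$$n(t)=\frac{\tau e^{-\nu\beta}}\pi\Bigl(\lambda\cos^2\!\beta\;k(R)-\cos\beta\;k'(R)\Bigr). \tag{14}$$

Bessel's equation reads $(rk')'=(r-\nu^2/r)k$. Both $k(r)$ and $-k'(r)$ are asymptotic to $\sqrt{\pi/(2r)}\,e^{-r}$ as $r\to\infty$ [14].

Let $(r_0,\infty)$ be the largest unbounded interval on which $k>0>k'$. Suppose $r_0>|\nu|$. On this interval $k$ decreases and, by Bessel's equation, $rk'$ increases. Hence $k(r_0)>0>k'(r_0)$, which contradicts maximality. So $r_0\le|\nu|<R$, and (14) shows that $n(t)>0$.

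Next, $\nu\beta\ge0$ and $R\ge\max(\tau,\tau|t|)$. Both $|k(R)|$ and $|k'(R)|$ are at most

$$\frac{e^{-R}}2\int_{\mathbb R}e^{-\tau(\cosh v-1)}\cosh v\,dv .$$

It follows that $n(t)\le C'e^{-\tau|t|}$. Fourier inversion now gives $h(\eta)=\int e^{j\eta t}n(t)\,dt$.

Finally, put

$$\mu(t)=\frac{2n(t)}{1+t^2}.$$

This function is even and positive, and it has the required decay. Its transform $\int e^{j\eta t}\mu(t)\,dt$ is a bounded solution of (13). The homogeneous equation has no nonzero bounded solution, so this transform equals $F$.

Thus the functions $\int e^{yt}\mu(t)\,dt$ and $g(y)$, both holomorphic near zero, agree there on the imaginary axis. They therefore agree in a full neighborhood of zero. ∎
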